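\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\VF}{\mathrm{Vec}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title{Transport maps along prescribed densities\\ as flows of controllable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study driftless control-affine systems on a closed, connected, oriented manifold of dimension at least two. We prove that such a system is controllable if and only if any smooth curve of positive probability densities, together with any diffeomorphism isotopic to the identity that couples its endpoints, is realized exactly by one smooth time-varying feedback. For a controllable system, moreover, every volume-preserving diffeomorphism isotopic to the identity is a finite composition of steady incompressible flows of the system. No condition on Lie brackets is needed. On the flat torus, the optimal transport map between smooth positive densities is thus realized along with the whole Wasserstein geodesic.
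\end{abstract}

\section{Introduction}

This paper concerns the steering of a mass of particles, each of which obeys the driftless control-affine system
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^m u_if_i(x)
\end{equation}
on a closed, connected, oriented manifold $M$ of dimension $n\ge2$. A time-varying feedback generates a flow $\phi^t$. Given an initial distribution $\mu_0$, the flow determines the curve of measures $\mu_t=\phi^t_\#\mu_0$, which says how crowded each place is at each time, and the transport map $\phi^1$, which says where each particle ends. Under the Lie algebra rank condition, either one can be prescribed \cite{KL,AC}. We ask whether both can be prescribed at once.

The question arises whenever the density is constrained during the motion. A crowd may have to reach assigned places without exceeding a capacity, or one may wish to realize an optimal transport map while following the displacement interpolation. The basic case is that of a constant curve. It asks for a Chow--Rashevskii theorem for an incompressible fluid whose particles are subject to a nonholonomic constraint.

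We prove three results, all for smooth positive densities.

First, if \eqref{sys} is controllable, then every smooth curve of densities $\mu_t$ and every diffeomorphism $P$ isotopic to the identity with $P_\#\mu_0=\mu_1$ are realized by the same smooth feedback (Theorem~\ref{thm:main}). Controllability is also necessary.

Second, suppose that \eqref{sys} is controllable in every connected open set, as it is under the rank condition. Then every isotopy can be approximated in $C^\infty$, uniformly in time, by a flow of \eqref{sys} with exactly the same densities and exactly the same final map (Theorem~\ref{thm:shadow}). This hypothesis is necessary as well.

Third, if \eqref{sys} is controllable, then the flows of the divergence-free fields of the form $\sum u_i(x)f_i$ generate the whole group of volume-preserving diffeomorphisms isotopic to the identity (Theorem~\ref{thm:steady}).

The main difficulty is that the available velocities are no longer closed under multiplication by functions, the operation on which \cite{AC} relies. On an open set where the $f_i$ span only a line, it may happen that there is no compactly supported divergence-free admissible field except zero. Thus it is not even clear that a given particle can be moved.

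\subsection{Contents}

Section~\ref{sec:one} shows that incompressibility does not restrict the velocity of a single particle (Proposition~\ref{prop:point}). The argument is global and uses the compactness of $M$.

Section~\ref{sec:main} contains Theorems~\ref{thm:main} and~\ref{thm:shadow}. They follow from a local statement, Proposition~\ref{prop:local}, proved in Subsection~\ref{sec:proof}. There we construct differential operators that turn a scalar ``stream function'' into a divergence-free admissible field. We show that finitely many of them, transported by admissible flows, produce all exact fields. This is a rank condition on finite jets. It is therefore stable under perturbation, and the Nash--Moser theorem applies.

Section~\ref{sec:steady} treats steady flows, and Section~\ref{sec:opt} gives the applications to optimal transport.

\subsection{State of the art}

The control of densities and of diffeomorphisms by feedback was advocated by Brockett \cite{Br}; see also \cite{Ra}. Khesin and Lee \cite{KL} extended Moser's theorem \cite{Mo} to bracket-generating distributions. They follow a curve of densities by solving a subelliptic Poisson equation, which leaves no choice of the final map. Agrachev and Caponigro \cite{AC} proved that a controllable system realizes every diffeomorphism isotopic to the identity, with no control of the intermediate densities. Arguill\`ere and Tr\'elat \cite{AT} and Caponigro and Vicari \cite{CV} steer one density to another under controllability alone. The latter paper, which is our starting point, also addresses the realization of the optimal transport map on uniformly convex domains.

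Approximate results are available for other classes of controls. Agrachev and Sarychev \cite{AS} approximate flows by open-loop controls, and Agrachev and Kazandjian \cite{AK} do so for volume-preserving diffeomorphisms, mainly on tori. Abdelgalil and Georgiou \cite{AG} prove that flows of horizontal gradients generate a dense subgroup of $\Diff_0(M)$ in the bracket-generating case. Nonholonomic structures on groups of diffeomorphisms are surveyed in \cite{AbK}. We know of no earlier exact controllability result for incompressible flows tangent to a general distribution, even to a contact distribution in dimension three.

Several ideas are borrowed. Linearizing along a closed reference trajectory is Coron's return method \cite{Co}. Solving an underdetermined linear equation algebraically and then applying a Nash-type theorem is Gromov's method \cite[Section 2.3]{Gr}; the Nash--Moser theorem is applied to control of diffeomorphisms in \cite{AC2}. Lemma~\ref{lem:R} adapts Bogovskii's averaging \cite{Bo}, and Lemma~\ref{lem:orbit} uses Krener's argument \cite{Kr}. Lemma~\ref{lem:ore} is the classical count behind Ore's condition; in the contact case, operators of this kind appear in Rumin's complex \cite{Ru}. Lemma~\ref{lem:rigid} is an elementary finite-jet relative of Rudakov's irreducibility results \cite{Rud}.

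\subsection{Preliminaries}

Throughout, $M$ is as above, $f_1,\dots,f_m$ are smooth ($C^\infty$) vector fields, and spaces of smooth maps carry the $C^\infty$ topology. A \emph{density} is a probability measure given by a smooth positive volume form. An \emph{isotopy} is a smooth curve $(P_t)_{t\in[0,1]}$ of diffeomorphisms with $P_0=\Id$, and $\Diff_0(M)$ is the group of the endpoints of isotopies. For a density $\mu$ we set
\[
\Diff_\mu(M)=\{P\in\Diff_0(M)\mid P_\#\mu=\mu\}.
\]
This group is connected, by Moser's argument \cite{Mo}. A \emph{feedback} is a map $\uu\in C^\infty([0,1]\times M,\R^m)$, and $\phi^t_\uu$ is the corresponding flow of \eqref{sys}. The flow of a field $X$ is $e^{tX}$, and $Q^*X=(DQ)^{-1}X\circ Q$.

\begin{definition}
System \eqref{sys} is \emph{controllable} in an open set $U$ if any two points of $U$ are joined by a trajectory contained in $U$, with a bounded measurable open-loop control. If $U$ is not specified, then $U=M$. The system is \emph{locally controllable} if it is controllable in every connected open set.
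\end{definition}

We use the Orbit Theorem \cite{Su}: the orbits of the group generated by the flows of a family of vector fields are immersed submanifolds, and the tangent space to the orbit at $x$ is spanned by the vectors $(Q^*X)(x)$, with $Q$ in the group and $X$ in the family. Let $\Gamma$ be the group generated by the $e^{tf_i}$. Controllability means that $\Gamma$ is transitive. Set
\[
\D=\Big\{\sum u_if_i\ \Big|\ u_i\in C^\infty(M)\Big\},\qquad
M_2=\{x\in M\mid \dim\D(x)\ge2\}.
\]
The set $M_2$ is open. For a controllable system $\D(x)\neq0$ everywhere, and $M_2\ne\emptyset$, since otherwise the orbits would be the leaves of a line field. For the same reason $M_2$ is dense if the system is locally controllable.

Given a density $\mu$, we write $\dv$ for the divergence with respect to $\mu$, $\VF_\mu(M)$ for its kernel, and
\[
\Hh=\D\cap\VF_\mu(M).
\]
For $Q\in\Diff_0(M)$ with $Q^*\mu=J_Q\mu$, define $Q^\#h=J_Q\,h\circ Q$ on functions and $Q^\#X=J_Q\,Q^*X$ on vector fields. Then $\dv Q^\#X=Q^\#\dv X$.

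For a bivector field $\beta$, the vector field $\delta\beta$ is defined by
\[
\int\alpha(\delta\beta)\,d\mu=\int\dd\alpha(\beta)\,d\mu\quad\text{for all $1$-forms }\alpha.
\]
In particular $\delta(X\wedge W)=(\dv W)X-(\dv X)W-[X,W]$. The fields $\delta\beta$ are called \emph{exact}. By Hodge theory, $W$ is exact if and only if $\int\alpha(W)\,d\mu=0$ for all closed $\alpha$, exact fields have finite codimension in $\VF_\mu(M)$, and there is a pseudodifferential operator $\Lambda$ with $\delta\Lambda W=W$ for every exact $W$. It follows that $Q^\#W-W$ is exact for $W\in\VF_\mu(M)$ and $Q\in\Diff_0(M)$.

\section{Incompressible steering of a single particle}\label{sec:one}

In this section \eqref{sys} is controllable and $\mu$ is a fixed density. The main result is the following.

\begin{proposition}\label{prop:point}
$\Hh(p)=\D(p)$ for every $p\in M$.
\end{proposition}

Its proof requires a right inverse of the divergence that is bounded in the uniform norm.

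\begin{lemma}\label{lem:R}
There are continuous linear maps $R_1,\dots,R_m$, from the smooth functions of zero mean to $C^\infty(M)$, such that $\|R_ih\|_\infty\le C\|h\|_\infty$ and the field $Rh=\sum(R_ih)f_i$ satisfies $\dv Rh=h$.
\end{lemma}

\begin{proof}
We have $(e^{tf_i})^\#h-h=\dv\big(f_i\int_0^t(e^{sf_i})^\#h\,ds\big)$. By telescoping, for $Q=e^{t_kf_{i_k}}\circ\dots\circ e^{t_1f_{i_1}}$,
\begin{equation}\label{cobound}
h-Q^\#h=\dv\sum u_if_i.
\end{equation}
Here the $u_i$ are linear and continuous in $h$, smooth in the times $t_j$, and bounded by $C\|h\|_\infty$ when the times are bounded.

Fix $x_0\in M$. By the Orbit Theorem there are fields $X_1,\dots,X_n$ of the form $Q^*f_i$, $Q\in\Gamma$, that are independent at $x_0$. Then $Q_\omega=e^{\omega_nX_n}\circ\dots\circ e^{\omega_1X_1}$ is a composition of flows of the $f_i$, with times depending smoothly on $\omega\in\R^n$. The map $(x,\omega)\mapsto(x,Q_\omega(x))$ is a diffeomorphism from a small neighborhood $\mathcal N$ of $(x_0,0)$ onto a set $U\times U$. It pulls $\mu\otimes\mu$ back to $j(x,\omega)\,d\mu(x)\,d\omega$, and we may assume that $j$ is bounded.

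Fix $w\in C_c^\infty(U)$ of integral $1$. For $h\in C_c^\infty(U)$ of zero mean, set $h_\omega(x)=h(x)w(Q_\omega(x))j(x,\omega)$ on $\mathcal N$, and $h_\omega(x)=0$ elsewhere. Computing the two marginals of $h\mu\otimes w\mu$ gives
\[
\int h_\omega\,d\omega=h,\qquad \int(Q_\omega^{-1})^\#h_\omega\,d\omega=w\int h\,d\mu=0.
\]
Applying \eqref{cobound} to $h_\omega$ and $Q_\omega^{-1}$, and integrating in $\omega$, we obtain the required operators for such $h$.

Now cover $M$ by finitely many such sets $U_l$, with functions $w_l$ and a subordinate partition of unity $\chi_l$. If $h$ has zero mean and $c_l=\int\chi_lh\,d\mu$, then
\[
h=\sum_l(\chi_lh-c_lw_l)+\sum_lc_l(w_l-w_1).
\]
Each term of the first sum has zero mean and support in one set of the cover. Since $M$ is connected, each $w_l-w_1$ is a finite sum of fixed functions of this kind.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
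Suppose that $\xi\in T_p^*M$ vanishes on $\Hh(p)$ but not on $\D(p)$. For $X\in\D$ we have $X-R\dv X\in\Hh$. By Lemma~\ref{lem:R} and the Riesz theorem there is thus a finite signed measure $\theta$ such that
\begin{equation}\label{theta}
\xi(X(p))=\xi\big((R\dv X)(p)\big)=\int\dv X\,d\theta,\qquad X\in\D.
\end{equation}

Let $X\in\D$ with $X(q)\ne0$. There is a coordinate box centered at $q$ in which $\mu=dy$ and $X$ is a positive multiple of $\partial_1$: take a flow box and replace $y_1$ by the integral of the density in $y_1$. Test \eqref{theta} with the fields $\varphi\,\partial_1\in\D$, where $\varphi$ is supported in the box. If $q\neq p$ and the box does not contain $p$, we get $\partial_1\theta=0$, that is,
\begin{equation}\label{product}
\theta=dy_1\otimes\lambda
\end{equation}
for a signed measure $\lambda$ in the remaining variables. If $q=p$, we choose $X$ with $\xi(X(p))\ne0$ and get
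\begin{equation}\label{jump}
\theta=dy_1\otimes\lambda-c\,\mathbf 1_{\{y_1>0\}}dy_1\otimes\delta_0,\qquad c=\xi(\partial_1)\neq0,
\end{equation}
where $\delta_0$ is the Dirac mass.

Fix a Riemannian metric. Call a smooth unit-speed curve \emph{charged} if the image of each nondegenerate parameter interval has positive $|\theta|$-measure. By \eqref{jump}, one of the two half-axes issuing from $p$ is charged.

\emph{A charged curve $\gamma$ satisfies $\D(\gamma(s))=\R\dot\gamma(s)$ for all $s$.} Suppose that $X\in\D$ is not tangent to $\gamma$ at $q=\gamma(s)\ne p$. In the box of $X$ at $q$, a short arc of $\gamma$ meets each line parallel to $\partial_1$ at most once. By \eqref{product} this arc has measure zero, a contradiction. The times at which $\gamma(s)=p$ are covered by continuity.

\emph{Charged curves have bounded length.} By controllability and compactness there is $\ell_0$ such that every point can be steered into $M_2$ by a trajectory of length less than $\ell_0$. All the $f_i$ are tangent to a charged curve. If its length exceeded $2\ell_0$, then by uniqueness of solutions every trajectory of length less than $\ell_0$ from its midpoint would stay on it. But the curve does not meet $M_2$.

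Extend the charged half-axis to a maximal charged curve $\gamma:[0,\ell)\to M$ with $\gamma(0)=p$. Then $\ell\le2\ell_0$, so $q=\lim_{s\to\ell}\gamma(s)$ exists. In a box at $q$ as above, $\gamma$ is tangent to $\partial_1$, so it reaches $q$ along a half-axis.

If $q\ne p$, then $\lambda(\{0\})\neq0$ in \eqref{product}. The whole axis is then charged, and $\gamma$ extends. If $q=p$ and $\gamma$ arrives along the half-axis opposite to the initial one, it extends along the initial one. Both cases contradict maximality. In the remaining case $\gamma(\ell-s)=\gamma(s)$ for small $s$. Both sides are locally integral curves of a field $X/|X|$ with $X\in\D$, so the identity persists for all $s\in(0,\ell)$. It gives $\dot\gamma(\ell/2)=0$, which is absurd.
\end{proof}

We need two further facts about $\Hh$.

\begin{lemma}\label{lem:flux}
There are $Y_1,\dots,Y_b\in\Hh$ that form a basis of $\VF_\mu(M)$ modulo exact fields.
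\end{lemma}

\begin{proof}
Let $\mathcal E$ be the sum of $\D$ and the space of exact fields. For any field $W$, the curve $W_t=(e^{tf_i})^\#W$ satisfies
\[
\partial_tW_t=[f_i,W_t]+(\dv f_i)W_t=(\dv W_t)f_i-\delta(f_i\wedge W_t).
\]
Hence $W_t-W\in\mathcal E$, and $\mathcal E$ is invariant under $Q^\#$ for $Q\in\Gamma$. So $\mathcal E$ contains all the fields $a\,Q^*f_i$, $a\in C^\infty(M)$. By the Orbit Theorem and a partition of unity it contains every vector field. Finally, if $X+\delta\beta$ is divergence-free and $X\in\D$, then $X\in\Hh$.
\end{proof}

To treat both of our hypotheses together, we fix a seminorm $\|\cdot\|$ on vector fields according to one of the following cases:
\begin{itemize}
\item[(C)] the system is controllable and $\|\cdot\|\equiv0$;
\item[(L)] the system is locally controllable and $\|\cdot\|$ is a $C^k$ norm.
\end{itemize}
For $\eps>0$ let $G_\eps$ be the set of all finite compositions $e^{Z_l}\circ\dots\circ e^{Z_1}$ with $Z_j\in\Hh$ and $\sum\|Z_j\|<\eps$. Then $G_\eps^{-1}=G_\eps$ and $G_\eps G_{\eps'}\subset G_{\eps+\eps'}$. For each $Q\in G_\eps$ there is $\eps'>0$ with $G_{\eps'}Q\subset G_\eps$. In case (C), $G_\eps$ is the group $G$ generated by the flows of $\Hh$.

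\begin{lemma}\label{lem:orbit}
In both cases, for all $x\in M$ and $\eps>0$:
\begin{itemize}
\item[(i)] the vectors $(Q^*Z)(x)$, with $Q\in G_\eps$ and $Z\in\Hh$, span $T_xM$;
\item[(ii)] $Q(x)\in M_2$ for some $Q\in G_\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (C), Proposition~\ref{prop:point} shows that $f_i$ is tangent to every orbit of $G$. Each integral curve of $f_i$ therefore lies locally, hence entirely, in one orbit. Thus $G$ is transitive, which gives (ii) and, by the Orbit Theorem, (i).

In case (L), consider all the maps $t\mapsto e^{t_lZ_l}\circ\dots\circ e^{t_1Z_1}(x)$, with $Z_j\in\Hh$, on the sets $\{\sum|t_j|\|Z_j\|<\eps\}$. Choose a map and a point $t$ where the rank is as large as possible. The image of a small neighborhood of $t$ is a submanifold $S$. Every $Z\in\Hh$ is tangent to $S$, since otherwise one more factor would raise the rank. By Proposition~\ref{prop:point} the $f_i$ are tangent to $S$, so local controllability forces $S$ to be open. As $M_2$ is dense, (ii) follows. The partial derivatives at $t$, pulled back to $x$, are the vectors $\big((e^{t_jZ_j}\circ\dots\circ e^{t_1Z_1})^*Z_j\big)(x)$. This gives (i).
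\end{proof}

\section{Transport maps along prescribed densities}\label{sec:main}

\subsection{Preliminaries on tame maps}\label{sec:tame}

We use the terminology of \cite{Ha} and the following two results.

\begin{theorem}[{\cite[III.1.1.3 and III.2.5.3]{Ha}}]\label{thm:NM}
A smooth tame map between tame Fr\'echet manifolds, whose differential has a smooth tame family of right inverses, is open. The group $\Diff_\mu(M)$ is a smooth tame Lie subgroup of $\Diff(M)$ with Lie algebra $\VF_\mu(M)$.
\end{theorem}

Spaces of smooth sections over $M$ or over $[0,1]\times M$ are tame. Nonlinear differential operators, composition, inversion of diffeomorphisms and integration in a parameter are smooth tame \cite[Part II]{Ha}. So is $\Lambda$, also when it acts on sections depending on a parameter.

We identify a tangent vector $DP\cdot W$ at a diffeomorphism $P$ with the field $W$. If $\Phi^s$ is the flow of $X_s$, then a variation $\dot X_s$ of the field produces the variation
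\begin{equation}\label{variation}
\int_0^1(\Phi^s)^*\dot X_s\,ds
\end{equation}
of $\Phi^1$. The flow and its inverse, as maps on $[0,1]\times M$, are smooth tame functions of the field. Indeed, Gronwall's lemma and interpolation bound their $C^k$ norms by $C_k(1+\|X\|_{C^k})$ on $C^1$-bounded sets, and their derivatives with respect to $X$ are given by formulas such as \eqref{variation}.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $M$ be closed, connected and oriented, of dimension $n\ge2$. The following are equivalent.
\begin{itemize}
\item[(a)] System \eqref{sys} is controllable.
\item[(b)] For every smooth curve of densities $(\mu_t)_{t\in[0,1]}$ and every $P\in\Diff_0(M)$ with $P_\#\mu_0=\mu_1$, there is a smooth feedback $\uu$ such that
\[
\phi^1_\uu=P\qquad\text{and}\qquad(\phi^t_\uu)_\#\mu_0=\mu_t\quad\text{for all }t\in[0,1].
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:shadow}
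For $M$ as in Theorem~\ref{thm:main}, the following are equivalent.
\begin{itemize}
\item[(a)] System \eqref{sys} is locally controllable.
\item[(b)] For every density $\mu_0$, every isotopy $(P_t)$ and every neighborhood $\mathcal W$ of the identity in $\Diff(M)$, there is a smooth feedback $\uu$ such that $\phi^1_\uu=P_1$ and
\[
(\phi^t_\uu)_\#\mu_0=(P_t)_\#\mu_0,\qquad\phi^t_\uu\circ P_t^{-1}\in\mathcal W\qquad\text{for all }t\in[0,1].
\]
\end{itemize}
\end{theorem}

\begin{remark}
On a torus, let $f_1$ be a constant field with dense orbits. Let the other fields span the tangent space in a small open ball and vanish outside it. Theorem~\ref{thm:main} applies, although the Lie algebra of the system has rank one outside the ball. On the other hand, a single constant Diophantine field can follow every curve of densities, because its cohomological equation is solvable. So tracking densities alone does not characterize controllability.
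\end{remark}

\begin{remark}
Compactness cannot be dropped from Theorem~\ref{thm:main}. On $\R^2$ take $f_1=\partial_1$ and $f_2=w(x_1)\partial_2$, with $w\ne0$ exactly for $x_1<0$. This system is controllable. A feedback preserving the standard Gaussian measure has $u_1=h(t,x_2)e^{x_1^2/2}$ for $x_1>0$. It generates a flow of diffeomorphisms only if $h\equiv0$, and then no point of that half-plane moves.
\end{remark}

Both theorems follow from a local statement. Assume that \eqref{sys} is controllable and let $\mu_t$ be a smooth curve of densities, extended smoothly to an open interval containing $[0,1]$. Lemma~\ref{lem:R} provides a field $X_t=\sum u_i(t,\cdot)f_i$, with smooth $u_i$, for which $\mu_t$ solves the continuity equation: if $\mu_t=\rho_t\mu$, take $X_t=-\rho_t^{-1}R(\partial_t\rho_t)$. We fix one such field and denote by $\psi^{t_0,t}$ its flow from time $t_0$ to time $t$.

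Given $t_0\in[0,1]$, we now take $\mu=\mu_{t_0}$ as reference density and write $\mu_t=\rho_t\mu$. A \emph{maneuver} is a curve $Z_s=\sum v_i(s,\cdot)f_i\in\Hh$, $s\in[0,1]$, where the $v_i$ are smooth and vanish for $s$ near $0$ and $1$. For small $\tau\in\R$, let $\Phi^s_{\tau,Z}$ be the flow of
\[
\tau X_{t_0+\tau s}+\rho_{t_0+\tau s}^{-1}Z_s.
\]
Since $\dv Z_s=0$, the continuity equation gives
\begin{equation}\label{track}
(\Phi^s_{\tau,Z})_\#\mu=\mu_{t_0+\tau s}.
\end{equation}
For $\tau\ne0$, in the time $t=t_0+\tau s$, this is a flow of \eqref{sys} between $t_0$ and $t_0+\tau$. Its feedback agrees with that of $X_t$ near both ends, so such pieces can be joined smoothly.

\begin{proposition}\label{prop:local}
Let $\mathcal U=\Diff(M)$ or, if \eqref{sys} is locally controllable, let $\mathcal U$ be any open neighborhood of the identity. There are $\tau_0>0$ and a neighborhood $\mathcal O$ of the identity in $\Diff_\mu(M)$ such that, for all $|\tau|<\tau_0$ and $S\in\mathcal O$, some maneuver $Z$ satisfies
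\[
\Phi^1_{\tau,Z}=\psi^{t_0,t_0+\tau}\circ S\qquad\text{and}\qquad\Phi^s_{\tau,Z}\in\mathcal U\quad\text{for all }s\in[0,1].
\]
\end{proposition}

We postpone the proof to Subsection~\ref{sec:proof}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Diff_0(M)$ is transitive and any two densities are joined by a segment, (b) implies (a).

Assume (a). Take $t_0=0$, write $\psi^t=\psi^{0,t}$, and let $S=(\psi^1)^{-1}\circ P\in\Diff_\mu(M)$. The maps $\Phi^1_{0,Z}$ form a subgroup of $\Diff_\mu(M)$, because maneuvers can be concatenated and reversed. This subgroup contains $\mathcal O$, so it is all of the connected group $\Diff_\mu(M)$. Thus $S=\Phi^1_{0,Z'}$ for some maneuver $Z'$.

For small $\tau>0$, use on $[\tau,2\tau]$ the field $X_t+(\tau\rho_t)^{-1}Z'_{(t-\tau)/\tau}$. It moves the densities along $\mu_t$, and its flow $F_\tau$ from $\tau$ to $2\tau$ tends to $S$ as $\tau\to0$. Hence
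\[
S_\tau=(\psi^\tau)^{-1}\circ F_\tau^{-1}\circ\psi^{2\tau}\circ S
\]
preserves $\mu$ and tends to the identity. Fix $\tau<\min(\tau_0,1/2)$ with $S_\tau\in\mathcal O$. On $[0,\tau]$ use the maneuver given by Proposition~\ref{prop:local} for $S_\tau$, and on $[2\tau,1]$ use $X_t$. The resulting flow follows $\mu_t$. It equals $\psi^{2\tau}\circ S$ at time $2\tau$, and $\psi^1\circ S=P$ at time $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
Two points of a connected open set $U$ are joined within $U$ by a trajectory of an isotopy. Under (b), with $\mathcal W$ small, the corresponding trajectory of \eqref{sys} has the same endpoints and stays in $U$. So (b) implies (a).

Assume (a), set $\mu_t=(P_t)_\#\mu_0$, and choose $\mathcal U$ with $\mathcal U\circ\mathcal U\subset\mathcal W$. For $t_0$ and $t_0+\tau$ in $[0,1]$, the map
\[
S=(\psi^{t_0,t_0+\tau})^{-1}\circ P_{t_0+\tau}\circ P_{t_0}^{-1}
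\]
preserves $\mu_{t_0}$ and tends to the identity as $\tau\to0$. So there is $\tau_1(t_0)>0$ such that, for $0<|\tau|<\tau_1(t_0)$, Proposition~\ref{prop:local} applies to $S$, and $P_{t_0}\circ P_t^{-1}\in\mathcal U$ for $|t-t_0|\le|\tau|$. Between $t_0$ and $t_0+\tau$ put
\[
\phi^t=\Phi_{\tau,Z}^{(t-t_0)/\tau}\circ P_{t_0}.
\]
This curve solves \eqref{sys}, equals $P_t$ at both ends, and satisfies $\phi^t_\#\mu_0=\mu_t$ and $\phi^t\circ P_t^{-1}\in\mathcal W$. By Cousin's lemma, $[0,1]$ can be divided into finitely many intervals, each having an endpoint $t_0$ such that its length is less than $\tau_1(t_0)$. Joining the pieces proves (b).
\end{proof}

\begin{remark}
The implications (a)$\Rightarrow$(b) remain true if a smooth drift $f_0(t,x)$ is added to the flow in (b), with (a) still referring to the driftless system. It suffices to take $X_t=f_0-\rho_t^{-1}R(\partial_t\rho_t+\dv(\rho_tf_0))$.
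\end{remark}

\subsection{Proof of Proposition~\ref{prop:local}}\label{sec:proof}

\begin{definition}
A \emph{stream operator of order $r\ge1$} is a linear differential operator $A:C^\infty(M)\to\VF_\mu(M)$ of order at most $r$. It is \emph{admissible} if $A(a)=\sum(L_ia)f_i$ for scalar differential operators $L_i$.
\end{definition}

If $A=\sum_{|\gamma|\le r}v_\gamma\partial^\gamma$ in coordinates, its symbol is $\sigma_A(x,\xi)=\sum_{|\gamma|=r}\xi^\gamma v_\gamma(x)$. Since $\dv\circ A=0$, we have $\xi(\sigma_A(x,\xi))=0$.

The transpose $A^\top$ is defined by $\int\alpha(Aa)\,d\mu=\int a\,A^\top\alpha\,d\mu$. It sends $1$-forms to functions and kills closed forms; in particular the values of $A$ are exact. We regard $A^\top$ as a section of the vector bundle $V^r$, whose fiber $V^r_x$ consists of the linear functionals on $r$-jets of $1$-forms at $x$ that vanish on the jets of closed forms.

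For $g\in\Diff_0(M)$, the formula $(g^\#A)(a)=g^\#(A(a\circ g^{-1}))$ defines a stream operator of the same order, and
\begin{equation}\label{natural}
(g^\#A)^\top g^*\alpha=g^\#(A^\top\alpha).
\end{equation}

\begin{lemma}\label{lem:solve}
Let $B_1,\dots,B_N$ be stream operators of order $r$ whose transposes span $V^r$ at every point of a compact set. For every bivector field $\beta$ supported in this set, $\delta\beta=\sum B_j(h_j)$, where the functions $h_j$ are linear in $\beta$ and smooth tame in $\beta$ and the $B_j$.
\end{lemma}

\begin{proof}
The functional $\alpha\mapsto\dd\alpha(\beta)(x)$ belongs to $V^r_x$. Write it as $\sum h_j(x)B_j^\top(x)$, with $h(x)\in\R^N$ of least Euclidean norm. Where the $B_j^\top(x)$ span, $h(x)$ is a smooth function of them and is linear in $\beta(x)$; it is zero off $\supp\beta$. Now integrate the identity $\dd\alpha(\beta)=\sum h_jB_j^\top\alpha$ over $M$.
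\end{proof}

Our aim is to meet the hypothesis of Lemma~\ref{lem:solve} with operators from
\[
\mathcal A_\eps=\{Q^\#A\mid Q\in G_\eps,\ A\text{ admissible of order }n-1\}.
\]
We say that a plane $\Pi\subset T_xM$ is \emph{active} for $B$ if $\sigma_B(x,\cdot)$ takes values in $\Pi$ and is not identically zero.

\begin{lemma}\label{lem:ore}
In the open set where $f_i$ and $f_j$ are independent, there is a dense set of points at which their span is active for some admissible stream operator of order $n-1$.
\end{lemma}

\begin{proof}
Work in any coordinate ball in this set, and view $f_i,f_j$ as derivations. Consider the map $(L,L')\mapsto L\circ f_i+L'\circ f_j$ on pairs of scalar operators of order at most $n-1$. Its values are operators of order at most $n$ without constant term. It commutes with left multiplication by functions, so it is a morphism of vector bundles, of ranks
\[
2\binom{2n-1}{n}=\binom{2n}{n}\qquad\text{and}\qquad\binom{2n}{n}-1.
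\]
On a smaller ball, where its rank is constant, its kernel has a nonzero smooth section $(L,L')$. Then $A_0(a)=(L^\top a)f_i+(L'^\top a)f_j$ is a nonzero operator with divergence-free values. Let $r_0\le n-1$ be its exact order, and let $x$ be a point where its principal symbol is not identically zero. Take $A(a)=A_0(\partial_1^{\,n-1-r_0}(\chi a))$, where $\chi$ is a cut-off function with $\chi(x)=1$.
\end{proof}

\begin{lemma}\label{lem:planes}
In cases (C) and (L), for all $x$ and $\eps$, the planes that are active for elements of $\mathcal A_\eps$ span $T_xM$.
\end{lemma}

\begin{proof}
Let $\xi\in T_x^*M$ vanish on all these planes. By Lemma~\ref{lem:orbit}(i), it suffices to show that every $Q\in G_\eps$ satisfies
\begin{equation}\label{kill}
\xi\big((Q^*f_i)(x)\big)=0,\qquad i=1,\dots,m.
\end{equation}
Choose $\eps'$ with $G_{\eps'}Q\subset G_\eps$.

Suppose first that $Q(x)\in M_2$. We may assume $f_i(Q(x))\neq0$, and we choose $j$ such that $f_i,f_j$ are independent at $Q(x)$. By Lemma~\ref{lem:orbit}(i) there are fields $W_l=Q_l^*Z_l$, with $Q_l\in G_{\eps'/(3n)}$ and $Z_l\in\Hh$, that form a basis at $Q(x)$. For small $t\in\R^n$, the map $Q^t=e^{t_nW_n}\circ\dots\circ e^{t_1W_1}\circ Q$ belongs to $G_\eps$, and $t\mapsto Q^t(x)$ is a local diffeomorphism. So along some sequence $t\to0$ the point $Q^t(x)$ lies in the dense set of Lemma~\ref{lem:ore}. For these $t$ the vector $((Q^t)^*f_i)(x)$ lies in an active plane. Passing to the limit gives \eqref{kill}.

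For a general $Q$, Lemma~\ref{lem:orbit}(ii) gives $Q_0=Q$ and $Q_l=e^{Z_l}\circ Q_{l-1}\in G_\eps$, for $l=1,\dots,k$, with $Q_k(x)\in M_2$. Discarding idle factors, we may assume $Z_l(Q_{l-1}(x))\ne0$. We know \eqref{kill} for $Q_k$. Suppose it holds for $Q_l$. Then $\xi$ kills $(Q_l^*Z_l)(x)=(Q_{l-1}^*Z_l)(x)$. Either $Z_l$ spans $\D$ at $Q_{l-1}(x)$, or this point is in $M_2$. In both cases \eqref{kill} holds for $Q_{l-1}$. By descending induction it holds for $Q$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $r\ge1$, with $r=1$ if $n=2$. Let $K$ be a linear space of $r$-jets of $1$-forms at $x$ that contains the jets of closed forms. Let $\mathfrak l$ be the Lie algebra of the fields vanishing at $x$ whose Lie derivative preserves $K$. Assume that:
\begin{itemize}
\item[(i)] the linear parts of the elements of $\mathfrak l$ include $\mathfrak{sl}(T_xM)$;
\item[(ii)] in some coordinates centered at $x$, $\mathfrak l$ contains a field $y_1^2\partial_2+O(|y|^3)$;
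\item[(iii)] $B^\top(x)$ vanishes on $K$ for a stream operator $B$ of order $r$ with $\sigma_B(x,\cdot)\not\equiv0$.
\end{itemize}
Then $K$ consists of jets of closed forms.
\end{lemma}

\begin{proof}
Let $S^k$ be the space of homogeneous polynomials of degree $k$, and $C_k$ the space of closed $2$-forms with coefficients in $S^k$. By the Poincar\'e lemma, $C_k\cong(S^{k+1}\otimes S^1)/S^{k+2}$. By Pieri's rule this is an irreducible $\mathfrak{sl}_n$-module \cite[Section 15.3]{FH}.

Let $\dd K$ be the space of $(r-1)$-jets of $\dd\alpha$, for $\alpha\in K$. It is invariant under $\mathfrak l$, and $K$ is its full preimage. Suppose that $\dd K\ne0$. Let $k\le r-1$ be the largest order of vanishing at $x$ of a nonzero element of $\dd K$. By (i), the leading terms of such elements form, with zero, a nonzero submodule of $C_k$. They therefore fill $C_k$.

If $k=r-1$, then $K$ contains all $1$-forms with coefficients in $S^r$. This contradicts (iii). If $k<r-1$, then $n\ge3$. Apply the field in (ii) to an element with leading term $y_3^k\,\dd y_2\wedge\dd y_3$. The result is an element of $\dd K$ with leading term $2y_1y_3^k\,\dd y_1\wedge\dd y_3$, contradicting the maximality of $k$.
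\end{proof}

\begin{lemma}\label{lem:span}
In cases (C) and (L), for all $x$ and $\eps$, the functionals $B^\top(x)$, $B\in\mathcal A_\eps$, span $V^{n-1}_x$.
\end{lemma}

\begin{proof}
Let $r=n-1$, and let $K_\eps$ be the space of $r$-jets killed by these functionals. It grows as $\eps$ decreases, so it equals a fixed space $K$ for $\eps\le\eps_0$. It suffices to show that Lemma~\ref{lem:rigid} applies to $K$. Condition (iii) follows from Lemma~\ref{lem:planes}.

If $g\in G_{\eps_0/2}$ fixes $x$, then \eqref{natural} gives $g^*K_{\eps_0}\subset K_{\eps_0/2}$, that is, $g^*K\subset K$. For $B\in\mathcal A_{\eps_0/4}$, the flow of $B(a)$ has the form $Q^{-1}\circ e^{tZ}\circ Q$, with $Q\in G_{\eps_0/4}$ and $Z\in\Hh$. It lies in $G_{\eps_0/2}$ for small $t$. Hence $B(a)\in\mathfrak l$ whenever $B(a)$ vanishes at $x$.

Take coordinates $y$ centered at $x$, and let $a=\xi(y)^{r+l}$ near $x$, with $l\ge1$. Then
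\begin{equation}\label{shear}
B(a)=\frac{(r+l)!}{l!}\,\xi(y)^l\,\sigma_B(x,\xi)+O(|y|^{l+1}).
\end{equation}
Let $\Pi$ be active for $B$, with basis $e_1,e_2$. Since $\sigma_B(x,\xi)\in\Pi\cap\ker\xi$, this vector is a nonzero multiple of $\xi(e_1)e_2-\xi(e_2)e_1$ for a dense set of $\xi$. With $l=2$, after a linear change of coordinates, \eqref{shear} gives (ii).

With $l=1$, we see that the linear parts of $\mathfrak l$ include $\xi\otimes(\xi(e_1)e_2-\xi(e_2)e_1)$ for a dense set of $\xi$, hence for all $\xi$. They thus include $\xi\otimes e_2$ when $\xi(e_2)=0\neq\xi(e_1)$, and by continuity whenever $\xi(e_2)=0$. Here $e_2$ is any nonzero vector of an active plane. By Lemma~\ref{lem:planes} there is a basis of $T_xM$ made of such vectors. In this basis we have obtained all the off-diagonal elementary matrices. They generate $\mathfrak{sl}_n$, which proves (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
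If $\mathcal U=\Diff(M)$ we work in case (C), with any $\eps$. Otherwise we work in case (L), and by Gronwall's lemma we can choose the $C^k$ norm and $\eps$ so that $G_\eps\subset\mathcal U$.

By Lemma~\ref{lem:span} and compactness, there are $Q_1,\dots,Q_N\in G_\eps$ and admissible $A_1,\dots,A_N$ such that the $(Q_j^\#A_j)^\top$ span $V^{n-1}$ at every point. The $(g_j^\#A_j)^\top$ are sections of the same bundle for arbitrary $g_j\in\Diff_0(M)$. So they also span when each $g_j$ is close to $Q_j$, whether or not $g_j$ preserves $\mu$.

For such $g_j$ and any $W\in\VF_\mu(M)$, we can solve
\begin{equation}\label{linear}
W=g_1^\#\sum_l\dot c_lY_l+\sum_jg_j^\#\big(A_j(\dot a_j)\big).
\end{equation}
Indeed, let $\dot c\in\R^b$ be the coordinates of $W$ modulo exact fields (Lemma~\ref{lem:flux}); they do not depend on the $g_j$. Then $W-g_1^\#\sum\dot c_lY_l$ is exact, so it equals $\delta\beta$, with $\beta$ given by $\Lambda$. Apply Lemma~\ref{lem:solve} to $B_j=g_j^\#A_j$ and put $\dot a_j=h_j\circ g_j^{-1}$.

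Let $Z^0$ be the following maneuver. For $j=1,\dots,N$ in turn, it runs through the factors of $Q_j$, rests during an interval $[s_j,s_j+\eta]$, and then runs through the same factors backwards. Its flow stays in $G_\eps$, equals $Q_j$ on $[s_j,s_j+\eta]$, and ends at the identity.

Fix $\chi\in C_c^\infty((0,\eta))$ of integral $1$. For $a\in C^\infty([0,\eta]\times M)^N$ and $c\in\R^b$, let $Z^{a,c}$ be the maneuver obtained from $Z^0$ by adding $\chi(s)A_j(a_j(s,\cdot))$ at time $s_j+s$ for each $j$, and $\chi(s)\sum c_lY_l$ at time $s_1+s$. By \eqref{track},
\[
F(\tau,a,c)=\big(\tau,\ (\psi^{t_0,t_0+\tau})^{-1}\circ\Phi^1_{\tau,Z^{a,c}}\big)
\]
takes values in $\R\times\Diff_\mu(M)$. It is smooth tame, and $F(0)=(0,\Id)$.

Write $\Phi^s=\Phi^s_{\tau,Z^{a,c}}$ and $g_j(s)=\Phi^{s_j+s}$. By \eqref{track}, $(\Phi^s)^*(\rho_{t_0+\tau s}^{-1}Z)=(\Phi^s)^\#Z$ for every field $Z$. By \eqref{variation}, the derivative of the second component of $F$ in the direction $(0,\dot a,\dot c)$ is therefore
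\[
\int_0^\eta\chi(s)\Big[g_1(s)^\#\sum_l\dot c_lY_l+\sum_jg_j(s)^\#\big(A_j(\dot a_j(s,\cdot))\big)\Big]ds.
\]
For $(\tau,a,c)$ in a small neighborhood of $0$, all the $\Phi^s$ lie in $\mathcal U$, and $g_j(s)$ is close to $Q_j$ uniformly in $s$. Solving \eqref{linear} for each $s$ makes the bracket equal to $W$, and so the integral equals $W$.

This solution is linear in $W$ and is built from the operations listed in Subsection~\ref{sec:tame}. It is therefore smooth tame in $(\tau,a,c,W)$. The differential of $F$ is triangular, so it too has a smooth tame family of right inverses on this neighborhood. By Theorem~\ref{thm:NM}, the image of the neighborhood contains a set $(-\tau_0,\tau_0)\times\mathcal O$.
\end{proof}

\section{Controllability by steady incompressible flows}\label{sec:steady}

When the density is constant in time, the feedback can be taken piecewise constant in time. This is the volume-preserving counterpart of the generation theorem of \cite{AC}.

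\begin{theorem}\label{thm:steady}
Let $M$ be as in Theorem~\ref{thm:main}, and let $\mu$ be a density. System \eqref{sys} is controllable if and only if every $P\in\Diff_\mu(M)$ can be written as
\[
P=e^{Z_k}\circ\dots\circ e^{Z_1},\qquad Z_j\in\D,\quad\dv Z_j=0,
\]
for some $k$ depending on $P$.
\end{theorem}

We use the flux homomorphism. It maps $\Diff_\mu(M)$ onto a quotient of $H^{n-1}(M,\R)$ and sends $e^Z$ to the class of $\iota_Z\mu$.

\begin{theorem}[{Thurston for $n\ge3$, Banyaga for $n=2$; see \cite[Chapters 4 and 5]{Ba}}]\label{thm:simple}
The kernel of the flux homomorphism is a simple group.
\end{theorem}

As in \cite{AC}, the essential step is to realize diffeomorphisms on a small open set.

\begin{lemma}\label{lem:germ}
Let $n\ge3$ and let \eqref{sys} be controllable. There is an open set $U$, containing the support of a nonzero exact field of $\Hh$, such that every $g\in\Diff_\mu(M)$ close to the identity agrees on $U$ with an element of $G$.
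\end{lemma}

\begin{proof}
\emph{Step 1: variations of a steady flow.} By Lemma~\ref{lem:ore} there are an admissible stream operator $A$ of order $n-1$ and a coordinate ball $U_0$ such that $\sigma_A(x,\cdot)\not\equiv0$ for all $x\in U_0$. Given $Z\in\Hh$, we look for a vector-valued operator $B$ and a scalar operator $L$ such that
\begin{equation}\label{syzygy}
[Z,B(h)]=A(Lh)\qquad\text{for all functions }h.
\end{equation}
Write $B(h)=\sum_{|\gamma|\le k}\partial^\gamma(v_\gamma h)$ and $Lh=\sum_{|\gamma|\le k}\partial^\gamma(w_\gamma h)$, and put both sides of \eqref{syzygy} in the same form. Composition on the left commutes with multiplication by functions on the right. Hence \eqref{syzygy} becomes a homogeneous linear system for the values $v_\gamma(x),w_\gamma(x)$, whose matrix depends smoothly on $x$ and on a finite jet of $Z$ at $x$. It has $(n+1)\binom{n+k}{n}$ unknowns and $n\binom{2n-1+k}{n}$ equations. Fix $k$ so large that the unknowns outnumber the equations.

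Among the pairs $(x,Z)\in U_0\times\Hh$ with $Z(x)\ne0$, choose one where the rank of the system is largest. The rank is constant on a product neighborhood of this pair. There Cramer's rule gives a nowhere vanishing solution $(B_Z,L_Z)$, whose coefficients are smooth functions of $x$ and of a finite jet of $Z$.

Principal symbols multiply under composition. Therefore $A\circ L_Z\neq0$ if $L_Z\ne0$, which shows that $B_Z\ne0$. Likewise, $Z(\dv B_Zh)=\dv[Z,B_Zh]=0$ implies $\dv\circ B_Z=0$. Let $r$ be the highest order of a nonzero coefficient of $B_Z$ in the neighborhood, and suppose it is attained at the pair $(p,Z_0)$. A divergence-free operator of order zero vanishes, so $r\ge1$.

Multiplying all the fields $Z$ and operators $L_Z$ by a small constant preserves \eqref{syzygy}, so we may assume $e^{Z_0}(p)\ne p$. Finally, replace $h$ by $\kappa h$, where $\kappa$ is a cut-off function with $\kappa(p)=1$ and $e^{Z_0}(p)\notin\supp\kappa$. We now have solutions of \eqref{syzygy} on all of $M$, for $Z\in\Hh$ near $Z_0$. The $B_Z$ are stream operators of order $r$ with coefficients supported in $\supp\kappa$, and $\sigma_{B_{Z_0}}(p,\cdot)\not\equiv0$. By \eqref{variation}, the variation $\dot Z=-A(L_Zh)$ produces the variation
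\begin{equation}\label{twoterms}
-\int_0^1(e^{sZ})^*[Z,B_Zh]\,ds=B_Zh-(e^Z)^*B_Zh
\end{equation}
of $e^Z$.

\emph{Step 2: spanning near $p$.} Let $K$ be the space of $r$-jets at $p$ killed by all the $(P^\#B_{Z_0})^\top(p)$, where $P\in\Diff_\mu(M)$ fixes $p$. It is preserved by every divergence-free field vanishing at $p$. Every divergence-free germ extends to $M$, by writing it as $\delta\beta$ and cutting off $\beta$. So Lemma~\ref{lem:rigid} applies, and finitely many of these functionals span $V^r_p$.

By Theorem~\ref{thm:main} for a constant curve, and by piecewise constant approximation in time, $G$ is dense in $\Diff_\mu(M)$. Hence there are $Q_1,\dots,Q_N\in G$ and a ball $U'$ around $p$ such that
\begin{equation}\label{open}
\text{the }(Q_j^\#B_{Z_0})^\top\text{ span }V^r\text{ on }\overline{U'},\qquad (e^{Z_0}\circ Q_j)(\overline{U'})\cap\supp\kappa=\emptyset.
\end{equation}
Choose balls $U\Subset U''\Subset U'$ around $p$. Some nonzero field $A(a)$ is supported in $U$; it is exact and lies in $\Hh$. Let $\zeta\in C_c^\infty(U')$ equal $1$ on $U''$. Let $\chi\in C^\infty(M)$ vanish on $U$ and equal $1$ near $M\setminus U''$.

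\emph{Step 3: inversion.} For $a\in C^\infty(M)^N$ near $0$, put
\[
Z_j=Z_0+A(a_j),\qquad F_j=Q_j^{-1}\circ e^{-Z_0}\circ e^{Z_j}\circ Q_j\in G.
\]
For a smooth curve $(\beta_s)_{s\in[0,1]}$ of bivector fields, let $\varphi^s$ be the flow of $\delta(\chi\beta_s)$. It need not be admissible, but it is the identity on $U$. Define
\[
F(a,c,\beta)=F_N\circ\dots\circ F_1\circ e^{c_bY_b}\circ\dots\circ e^{c_1Y_1}\circ\varphi^1\in\Diff_\mu(M).
\]
Then $F$ is smooth tame, $F(0)=\Id$, and each value of $F$ agrees on $U$ with an element of $G$. By Theorem~\ref{thm:NM} it remains to find a smooth tame right inverse of the differential near $0$.

Let $W\in\VF_\mu(M)$. The variation $\dot c$ contributes $\sum\dot c_lY_l$ up to an exact field. Choose it so that the remainder is exact, and write the remainder as $\delta\beta'$, with $\beta'$ given by $\Lambda$.

Let $g_j$ be the composition of all the factors of $F$ to the right of $e^{Z_j}$. It is close to $Q_j$, so \eqref{open} persists with $g_j,Z_j$ in place of $Q_j,Z_0$. Lemma~\ref{lem:solve} then yields functions $h_j$ with $\sum g_j^*(B_{Z_j}h_j)=\delta(\zeta\beta')$. Take $\dot a_j=-L_{Z_j}h_j$.

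The operator $B_{Z_j}^\top$ factors through the $(r-1)$-jet of $\dd\alpha$. Using a fixed bundle projection onto the jets of closed $2$-forms and transposing, we get $B_{Z_j}=\delta\circ E_j$. Here $E_j$ is a differential operator that depends linearly on $B_{Z_j}$ and has coefficients supported in $\supp\kappa$. By \eqref{twoterms}, what remains to be produced is $\delta\beta''$, where
\[
\beta''=(1-\zeta)\beta'+\sum_j(e^{Z_j}\circ g_j)^*E_jh_j.
\]
By the second condition in \eqref{open}, $\beta''$ vanishes on $U''$. Take $\dot\beta_s=(\varphi^s)_*\beta''$. As $\varphi^s$ is close to the identity, $\chi\dot\beta_s=\dot\beta_s$, and by \eqref{variation} this variation contributes $\delta\beta''$. All these choices are linear in $W$ and smooth tame.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steady}]
The group $\Diff_\mu(M)$ is transitive, so the factorization implies controllability. Conversely, let \eqref{sys} be controllable. We claim that there are an exact field $Z\in\Hh$ with $e^Z\ne\Id$ and a neighborhood $\mathcal O$ of the identity in $\Diff_\mu(M)$ such that $g\circ e^Z\circ g^{-1}\in G$ for all $g\in\mathcal O$.

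If $n\ge3$, take $Z$ supported in the set $U$ of Lemma~\ref{lem:germ}; the conjugate depends only on $g|_U$. If $n=2$, take an exact $Z$ supported in $M_2$. For $g$ near the identity, $g_*Z$ is also supported in $M_2$, where the $f_i$ span the tangent plane, so $g_*Z\in\Hh$.

As noted above, Theorem~\ref{thm:main} makes $G$ dense. Hence $G\mathcal O=\Diff_\mu(M)$, and $G$ contains all the conjugates of $e^Z$. By Theorem~\ref{thm:simple} it contains the kernel of the flux. By Lemma~\ref{lem:flux} the flux is surjective on $G$. Thus $G=\Diff_\mu(M)$.
\end{proof}

\section{Optimal transport along the displacement interpolation}\label{sec:opt}

Let $M$ carry a Riemannian metric. The optimal transport map for the quadratic cost between two densities $\mu_0$ and $\mu_1$ has the form $T(x)=\exp_x\nabla\varphi(x)$ \cite{Mc}. With $T_t(x)=\exp_x(t\nabla\varphi(x))$, the \emph{displacement interpolation} $\mu_t=(T_t)_\#\mu_0$ is the Wasserstein geodesic from $\mu_0$ to $\mu_1$.

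\begin{corollary}
Let $M$ be as in Theorem~\ref{thm:main}, and let \eqref{sys} be controllable. Suppose that $(T_t)$ is an isotopy, as is always the case on a flat torus. Then there is a smooth feedback with $\phi^1_\uu=T$ and $(\phi^t_\uu)_\#\mu_0=\mu_t$ for all $t\in[0,1]$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}. On a flat torus, $\varphi$ is smooth and $I+D^2\varphi>0$ \cite{CE}. So each $T_t$ is a local diffeomorphism homotopic to the identity, hence a diffeomorphism.
\end{proof}

We end with the Euclidean setting of \cite{CV}, under the assumption of local controllability.

\begin{corollary}\label{cor:euclid}
Let \eqref{sys} be locally controllable in an open set $E\subset\R^n$, $n\ge2$. Let $\Omega\Subset E$ be open, smooth and uniformly convex. Let $\mu_0,\mu_1$ be probability measures on $\Omega$ whose Lebesgue densities are smooth and positive on $\overline\Omega$. Let $T$ be the optimal map for the quadratic cost, $T_t=(1-t)\Id+tT$ and $\mu_t=(T_t)_\#\mu_0$. For every $\eps>0$ there is a smooth feedback, compactly supported in $E$, such that $\phi^1_\uu=T$ on $\overline\Omega$ and, for every $t$, the measures $(\phi^t_\uu)_\#\mu_0$ and $\mu_t$ coincide outside the $\eps$-neighborhood of $\partial T_t(\Omega)$.
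\end{corollary}

\begin{proof}
By \cite{Ca,Ur}, $T$ is smooth on $\overline\Omega$ and $DT$ is positive definite. So the $T_t$ are embeddings of $\overline\Omega$ into itself. Choose an open set $E'$ with $\Omega\Subset E'\Subset E$, and $\chi\in C_c^\infty(E)$ equal to $1$ near $\overline{E'}$. Regard $\supp\chi$ as a subset of a large torus $M$, and let $\chi'\in C^\infty(M)$ vanish exactly on $\overline{E'}$. The fields $\chi f_i$ and $\chi'\partial_l$ form a locally controllable system on $M$.

Extend $(T_t)$ to an isotopy $(P_t)$ of $M$, and extend $\mu_0$ to a smooth positive measure $\tilde\mu$, whose total mass is irrelevant. Theorem~\ref{thm:shadow} gives a flow $\phi^t$ with $\phi^1=P_1$ and $\phi^t_\#\tilde\mu=(P_t)_\#\tilde\mu$, such that $\phi^t\circ P_t^{-1}$ moves points by less than $\eps$. For small $\eps$, the trajectories from $\overline\Omega$ stay in $E'$, so they are trajectories of \eqref{sys}. The measures $\phi^t_\#\mu_0$ and $\mu_t$ are the restrictions of the same measure to $\phi^t(\Omega)$ and to $T_t(\Omega)$. These two sets differ only within distance $\eps$ of $\partial T_t(\Omega)$.
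\end{proof}

\begin{remark}
The boundary layer in Corollary~\ref{cor:euclid} cannot be removed in general. Suppose that all the $f_i$ are tangent to $\partial\Omega$ at a point $x$ with $T(x)\neq x$. At $t=0$ the normal velocity of $\partial\phi^t_\uu(\Omega)$ at $x$ is zero. That of $\partial T_t(\Omega)$ is the normal component of $T(x)-x$, which is nonzero by strict convexity.
\end{remark}

\begin{remark}
In these corollaries the final map and the displacement interpolation are those of optimal transport, but the individual particles follow trajectories of \eqref{sys}, which in general are not geodesics. We obtain no bound on the cost of the feedback, nor on the number of factors in Theorem~\ref{thm:steady}.
\end{remark}

\end{document}
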